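\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Hr}{{\cal H}^r}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\large\bf On the number and the precision of inner products\\ in Krylov methods for ill-posed problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider linear ill-posed equations with an operator from the smoothing class $\Hr$, a H\"older source condition of order $\mu$ and radius $\rho$, and noise level $\delta\le\rho$. We study methods that return an element of the Krylov space of the data, apply the operator $k$ times, and read altogether $b$ bits from $m$ inner products. Vector operations are exact, scalar computations are free, and randomization is allowed. We show that the minimal error has the exact order
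\[
\rho^{\frac1{\mu+1}}\delta^{\frac{\mu}{\mu+1}}+\rho\,\big(k\,\min\{k,\;m+1,\;\sqrt{b+1}\}^{r}\big)^{-\mu}.
\]
This describes the whole range between semiiterative methods and conjugate gradients. In particular, in this model the rate of conjugate gradients requires order $k$ inner products and order $k^2$ bits.
\end{abstract}

\section{Introduction}

The cost of regularizing a linear ill-posed equation has been analyzed from two sides. The first is the discretization. R.~Plato and G.~M. Vainikko \cite{PV} and S.~V. Pereverzev \cite{P} estimated how many Galerkin coefficients suffice for the optimal accuracy, and an adaptive scheme was given in \cite{MPRS}. W.~Erb and E.~V. Semenova \cite{ES} combined such a scheme with a general class of semiiterative methods. They work with the operator class $\Hr$, in which the singular values decay at least like $j^{-r}$.

The second side is the number of iterations. Let $\delta$ be the noise level, let $\mu$ and $\rho$ be the order and the radius of the source condition, and put $\Lambda=(\rho/\delta)^{1/(\mu+1)}$. The semiiterative methods of \cite{Br,Ha,ES} need order $\Lambda$ steps, whatever the value of $r$. On the same class the method of conjugate gradients needs only order $\Lambda^{1/(r+1)}$ steps (see \cite{NP} and \cite[Chapter 7]{EHN}). Both apply a polynomial in $A^*A$ to $A^*f_\delta$, so the whole gain comes from the inner products that select the polynomial. In this article we ask how many inner products a given gain requires, and how accurately they must be known.

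Intermediate methods have a long history. Polynomial preconditioning is used to save inner products \cite{JMP,Sa}, and hybrid methods compute a polynomial once and then reuse it \cite{NRT}. However, the lower bounds of A.~S. Nemirovsky \cite{Ne}, and the recent ones for randomized solvers in \cite{DEM}, count only operator applications. Concerning precision, A.~Greenbaum \cite{Gr} showed that rounded conjugate gradients behave like the exact method for a matrix with eigenvalues in tiny intervals around the true ones. It is shown in \cite{MMS} that polynomials which are small on such intervals can need a much higher degree. These results do not cover methods that use their inner products in another way. We are not aware of earlier lower bounds of this kind.

We determine the exact order of the minimal error on $\Hr$ as a function of three budgets: $k$ operator applications, $m$ inner products and $b$ bits read from them. The result holds for all $r,\mu>0$. It concerns randomized methods with exact vector operations and free scalar computations whose output lies in the Krylov space of the data. For such methods the optimal order of accuracy requires, and can be obtained with,
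\begin{equation}\label{intro}
k\;\asymp\;\Lambda^{\frac1{r+1}}+\frac{\Lambda}{(m+1)^r}+\frac{\Lambda}{(b+1)^{r/2}}
\end{equation}
operator applications. Thus, for large $k$, a method with boundedly many inner products of fixed word length per step cannot have the rate of exact conjugate gradients. At fixed word length this rate requires order $k^2$ inner products, which is the number used by complete reorthogonalization.

Section \ref{sec2} constructs a polynomial that accelerates every semiiterative method of the class used in \cite{ES}. Section \ref{sec3} provides the tools for the lower bound. It shows that a fast polynomial has to locate many eigenvalues with exponential accuracy, and that few inner products cannot do so. The main result is Theorem \ref{main} in Section \ref{sec4}. There we also treat unknown smoothness in a bounded range by the discrepancy principle. Section \ref{sec5} gives examples.

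\subsection{Preliminaries}

Let $X$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and orthonormal basis $\{e_j\}_{j\ge1}$, and let $P_j$ be the orthogonal projection onto the span of $e_1,\dots,e_j$. For $r>0$ the class $\Hr$ consists of the linear operators $A:X\to X$ with
\[
\|A\|\le1,\qquad \|(I-P_j)A\|\le j^{-r},\qquad \|A(I-P_j)\|\le j^{-r}\qquad(j\ge1).
\]
In particular, the $(j+1)$-th singular value of $A$ is at most $j^{-r}$. A \emph{problem} consists of an operator $A\in\Hr$, a solution
\[
x^\dag\in M_{\mu,\rho}(A)=\{|A|^\mu v:\ \|v\|\le\rho\},\qquad |A|=(A^*A)^{1/2},
\]
and data $f_\delta$ with $\|f_\delta-Ax^\dag\|\le\delta$. We assume $0\le\delta\le\rho$ and put $\Lambda=(\rho/\delta)^{1/(\mu+1)}\in[1,\infty]$.

A \emph{Krylov method} keeps a finite list of vectors, which at first contains only $f_\delta$. It can
\begin{enumerate}
\item[(a)] append an auxiliary vector of its own choice, for instance $e_j$ or a random vector;
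\item[(b)] append a linear combination of vectors in the list;
\item[(c)] apply $A$ or $A^*$ to a vector in the list and append the result;
\item[(d)] form the inner product of two vectors in the list.
\end{enumerate}
The method may know $r,\mu,\rho,\delta$. Everything else about the problem is learned through (d). All its choices are Borel functions of what it has learned and of a random seed. The output $\hat x$ must be built from $f_\delta$ by (b) and (c). Auxiliary vectors therefore influence the output only through its coefficients.

For integers $k\ge1$, $m\ge0$ and $b\ge0$ we denote by ${\cal K}(k,m,b)$ the class of methods that use (c) at most $k$ times and (d) at most $m$ times, and that read the inner products through at most $b$ \emph{comparisons} in total. A comparison tells whether one of the inner products is at least a chosen threshold. Rounding to a $w$-bit number amounts to $w$ comparisons. We also allow $b=\infty$, which means that the exact values are revealed.

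The \emph{minimal error} $e(k,m,b)$ is the infimum of all $e$ for which some method in ${\cal K}(k,m,b)$ satisfies, on every problem, $\|x^\dag-\hat x\|\le e$ with probability at least $3/4$. We abbreviate
\[
G=\min\{k,\;m+1,\;\sqrt{b+1}\}.
\]
The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $r$, $\mu$ and the semiiterative method fixed below.

\section{Properties of preconditioned semiiterative methods}\label{sec2}

A polynomial $R$ with $R(0)=1$ defines the approximation
\[
x_R=g(A^*A)A^*f_\delta,\qquad g(\lambda)=(1-R(\lambda))/\lambda .
\]
It costs at most $2\deg R$ operator applications and satisfies
\begin{equation}\label{split}
x^\dag-x_R=R(A^*A)x^\dag+g(A^*A)A^*(Ax^\dag-f_\delta),\qquad f_\delta-Ax_R=R(AA^*)f_\delta .
\end{equation}
As in \cite{ES}, we fix a semiiterative method with qualification $\mu_0$. Its residual polynomials $r_K$ have degree $K$ and satisfy $r_K(0)=1$ and
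\begin{equation}\label{speed}
|r_K(\lambda)|\le\kappa_0,\qquad \lambda^{\mu/2}|r_K(\lambda)|\le\kappa_\mu(K+1)^{-\mu}\qquad(0\le\lambda\le1,\ 0<\mu\le\mu_0).
\end{equation}
The methods of Brakhage \cite{Br,Ha} provide examples for every $\mu_0$. We put $\nu=\lceil\mu_0/2\rceil$.

We use Markov's inequality: a polynomial of degree $d$ whose values on $[0,1]$ lie in an interval of length $\ell$ has derivative at most $\ell d^2$ in modulus there. We also need the Chebyshev residual polynomials of \cite{NP}, given by
\[
W_n(\sin^2\phi)=\frac{\sin(2n+1)\phi}{(2n+1)\sin\phi},\qquad \deg W_n=n\ge1 .
\]

\begin{lemma}\label{lemW}
We have $W_n(t)^2\le(1+n^2t)^{-1}$ for $0\le t\le1$, and $|W_n(t)|\le(4t)^n$ for $t\ge1$.
\end{lemma}

{\bf Proof.} Put $j=2n+1$ and let $t\in[0,1]$. If $j^2t\ge4/3$, then $W_n(t)^2\le(j^2t)^{-1}$ and $j^2t\ge1+n^2t$. Otherwise $t$ lies below the smallest zero $\sin^2(\pi/j)\ge4/j^2$. Since all zeros are positive, $0\le W_n(t)\le\exp(tW_n'(0))$, where $W_n'(0)=-\frac23n(n+1)$. This proves the first estimate. For $t\ge1$, the extremal property of the Chebyshev polynomial $T_n$ gives $|W_n(t)|\le T_n(2t-1)\le(4t)^n$. \qed

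\medskip
Let ${\cal D}_n$ be the compact set of polynomials $D$ of degree at most $n$ with $D(0)=1$ and $|D|\le1$ on $[0,1]$. It contains every product of at most $n$ factors $1-t/t_j$ with $t_j\ge1$. Removing outlying eigenvalues by such factors is a classical device \cite{NP,AL}.

We call a polynomial $F$ with $F(0)=1$ a \emph{preconditioner of scale $h$} on a set $\Sigma\subset[0,1]$ if
\begin{equation}\label{prec}
0\le F(\lambda)\le\frac1{1+\lambda/h^2},\qquad 1-F(\lambda)\le1352\,\frac{\lambda}{h^2}\qquad(\lambda\in\Sigma).
\end{equation}

\begin{lemma}\label{lemcomp}
Let $F$ satisfy \eqref{prec}, let $K\ge1$ and $D\in{\cal D}_K$, and put $R=F^\nu\,r_K(1-F)\,D(1-F)$. Then, for $\lambda\in\Sigma$ and $0<\mu\le\mu_0$,
\[
|R(\lambda)|\le\kappa_0,\qquad \lambda^{\mu/2}|R(\lambda)|\le\kappa_\mu(h/K)^\mu,\qquad |1-R(\lambda)|\le C\sqrt\lambda\,K/h .
\]
\end{lemma}

{\bf Proof.} Put $z=1-F(\lambda)\in[0,1]$. The first estimate follows from \eqref{speed}. By \eqref{prec} we have $\lambda F(\lambda)\le h^2z$, and hence
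\[
\lambda^{\mu/2}|R(\lambda)|\le(\lambda F(\lambda))^{\mu/2}|r_K(z)|\le h^\mu z^{\mu/2}|r_K(z)|\le\kappa_\mu(h/K)^\mu .
\]
Markov's inequality for $(1-z)^\nu r_K(z)D(z)$ gives $|1-R(\lambda)|\le2\kappa_0(2K+\nu)^2z\le CK^2\lambda/h^2$. We multiply this by $|1-R(\lambda)|\le2\kappa_0$ and take the square root. \qed

\medskip
Algorithm \ref{alg1} computes a preconditioner on the whole spectrum from $2n+1$ inner products. It does not use the data.

\begin{algorithm}
\caption{Construction of the preconditioner $F_n$}\label{alg1}
\begin{algorithmic}
\STATE given $n\ge1$, put $T=n^{2r}A^*A$, $\;p=28n+\lceil1/r\rceil$, $\;\varepsilon=36^{-n}/(2n+1)$.
\STATE draw a standard Gaussian vector $\xi$ in the range of $P_{n'}$, where $n'=\lceil2^{1/r}n\rceil$.
\STATE form $y_i=(T^{p+i}\xi,\xi)$ and determine $\tilde y_i=\varepsilon\lfloor y_i/\varepsilon\rfloor$ for $i=0,\dots,2n$.
\STATE choose $D\in{\cal D}_n$ minimizing $\sum_id_i\tilde y_i$, where $D(t)^2=\sum_id_it^i$.
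\RETURN $F_n(\lambda)=\big[W_n(t/2)\,(1-t/2)^{11n}D(t)\big]^2$ with $t=n^{2r}\lambda$.
\end{algorithmic}
\end{algorithm}

Let $t_1\ge t_2\ge\dots$ be the positive eigenvalues of $T$, with orthonormal eigenvectors $v_j$. For $A\in\Hr$ we have
\begin{equation}\label{eig}
t_{j+1}\le(n/j)^{2r},\qquad t_j\le\bar t_j:=(2n/j)^{2r}.
\end{equation}
In particular, at most $n$ eigenvalues exceed $1$. We put $w_j=(\xi,v_j)^2$ and $H=2^{10n}$, and consider the event
\begin{equation}\label{good}
\sum_jw_j\min\{1,t_j\}^p\le H,\qquad w_j\ge1/H\quad\text{whenever }t_j>1 .
\end{equation}

\begin{lemma}\label{lemprec}
Let $A\in\Hr$. The event \eqref{good} has probability at least $1-16^{-n}$. On this event $F_n$ is a preconditioner of scale $h=\sqrt2\,n^{-r-1}$ on the spectrum of $A^*A$. Its degree is at most $26n$, and its construction takes at most $Cn$ operator applications.
\end{lemma}

{\bf Proof.} By \eqref{eig} and $2rp\ge2$, the sum in \eqref{good} has expectation at most $n+1+\sum_{j>n}(n/j)^2\le3n$. If $t_j>1$, then $v_j=A^*u$ for some $u$ with $\|u\|<n^r$, so $\|(I-P_{n'})v_j\|\le1/2$. Thus $(\xi,v_j)$ is a centered Gaussian variable with variance at least $3/4$, and $w_j<1/H$ has probability at most $H^{-1/2}$. The event therefore fails with probability at most $3n/H+nH^{-1/2}\le16^{-n}$.

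Now assume \eqref{good}, and put $J(D)=\sum_id_iy_i=\sum_jw_jt_j^pD(t_j)^2$. Bernstein's growth estimate gives $|D|\le(3+\sqrt8)^n\le6^n$ on the unit circle for all $D\in{\cal D}_n$. Hence $|d_i|\le36^n$, and the rounding changes $J(D)$ by at most $1$. The polynomial $\prod_{t_j>1}(1-t/t_j)\in{\cal D}_n$ has $J\le H$. So the computed $D$ satisfies $J(D)\le H+2\le2H$, which implies
\[
D(t_j)^2\le2H^2t_j^{-p}\le4^{11n}t_j^{-p}\qquad(t_j>1).
\]
It follows that $(1-t/2)^{22n}D(t)^2\le1$ for $t\in[0,1]$ and for all eigenvalues $t\in(1,2]$. At these points Lemma \ref{lemW} gives $F_n\le(1+n^2t/2)^{-1}$. At an eigenvalue $t>2$ we get
\[
F_n\le(2t)^{2n}(t/2)^{22n}4^{11n}t^{-p}\le t^{26n-p}\le t^{-2n}\le(1+n^2t/2)^{-1}.
\]
Since $n^2t/2=\lambda/h^2$, this is the first part of \eqref{prec}. The second part reads $1-F_n\le(26n)^2t$. It follows from Markov's inequality for $t\le1$ and from $F_n\ge0$ for $t>1$. The degree and the cost can be read off from the algorithm. \qed

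\medskip
Bisection would determine the $\tilde y_i$ with order $n^2\ln(n+1)$ comparisons. We remove the logarithm by a search in the spirit of M.~L. Fredman \cite{Fr}.

\begin{lemma}\label{lembits}
Algorithm \ref{alg1} can be carried out with at most $Cn^2$ comparisons, without changing its result on the event \eqref{good}.
\end{lemma}

{\bf Proof.} Let ${\cal Y}$ be the set of all vectors $(\tilde y_0,\dots,\tilde y_{2n})$ that arise from some $A\in\Hr$ and some $\xi$ satisfying \eqref{good}. In each such case we can write
\[
y_i=\beta_i+\sum_{j=1}^n\alpha_j\tau_j^{p+i},\qquad 0\le\alpha_j,\beta_i\le H,\quad1\le\tau_j\le\bar t_j,
\]
where $\beta_i$ collects the eigenvalues $t_j\le1$. Put $p'=p+2n$. We round the $\beta_i$ to a grid of width $\varepsilon$, and $\alpha_j,\tau_j$ to grids of width $\varepsilon/(nHp'\,\bar t_j^{\,p'})$. This changes each $y_i$ by at most $3\varepsilon$, so each grid point accounts for at most $7^{2n+1}$ elements of ${\cal Y}$. Since $\sum_{j\le n}\ln(2n/j)\le2n$, we obtain
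\[
\ln\#{\cal Y}\le Cn^2+Cn\sum_{j=1}^n\ln\bar t_j\le Cn^2 .
\]
We now determine the coordinates in turn, keeping the candidates in ${\cal Y}$ that agree with all answers so far. Let $z$ be a median of the current coordinate among the candidates. Two comparisons decide whether $\tilde y_i<z$, $\tilde y_i=z$ or $\tilde y_i>z$. Either the coordinate is found, or the number of candidates is at least halved. The search ends after at most $2(\log_2\#{\cal Y}+2n+2)$ comparisons. If no candidate is left, then \eqref{good} fails, and we take $D=1$. \qed

\section{Localization of eigenvalues}\label{sec3}

All constants in this section are absolute.

\subsection{Sublevel sets of polynomials}

For a polynomial $Q$ we put $\varphi=\max\{0,\ln|Q|\}$, and we let $\Phi(a)$ be the maximum of $\varphi$ on the complex disc $|z|\le a$. We divide $[-a,a]$ into $n$ closed \emph{cells} of equal length. For an integer $N\ge1$, a cell $I$ is called \emph{$N$-thin} if
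\[
|\{s\in I:\ |Q(s)|\le1\}|<e^{-N}|I| ,
\]
where $|\cdot|$ denotes Lebesgue measure. The next two lemmas are related to the capacity conditions of L.~Carleson and V.~Totik \cite{CT} for the smoothness of Green's functions. We prove the form that we need.

\begin{lemma}\label{lemone}
There is a constant $\gamma>0$ with the following property. If at most $3N$ of the $n$ cells of $[-a,a]$ are $N$-thin, then
\[
\varphi(x)\le(64N/n)^\gamma\,\Phi(a)\qquad(-a/2\le x\le a/2).
\]
If in addition $n\ge32N$, then $\Phi(a/2)\le2^{-\gamma}\Phi(a)$.
\end{lemma}

{\bf Proof.} Let $\Delta=2a/n$, and let $[x-h,x+h]\subset[-a,a]$ with $2h\ge8N\Delta$. We show that
\begin{equation}\label{decay}
\max_{|z-x|\le2h}\varphi(z)\le2^{-\gamma}\max_{|z-x|\le4h}\varphi(z).
\end{equation}
Let $\ell$ be the number of cells in $[x-h,x+h]$ that are not thin. Then
\[
\ell\ge2h/\Delta-2-3N\ge\tfrac38\cdot2h/\Delta\ge3N .
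\]
On each of these cells take the uniform distribution on $\{|Q|\le1\}$, and let $\pi$ be the average of these $\ell$ distributions.

Fix $z\in\mathbb C$. At most three cells have distance less than $\Delta$ from $\operatorname{Re}z$. For each of them the mean of $\ln(h/|z-s|)$ is at most $N+\ln(2eh/\Delta)$. If we order the other cells by their distance from $\operatorname{Re}z$, the $i$-th has distance at least $i\Delta/2$. Since $2h/\Delta\le3\ell$, we get
\[
\int\ln\frac h{|z-s|}\,d\pi(s)\le\frac1\ell\Big(3N+3\ln(3e\ell)+\sum_{i=1}^\ell\ln\frac{3\ell}i\Big)\le7 .
\]

After an affine change of variable we may assume $x=0$ and $4h=1$. The Green potential
\[
V(z)=\int\ln\Big|\frac{1-sz}{z-s}\Big|\,d\pi(s)
\]
vanishes on the unit circle and is harmonic in the unit disc outside $\operatorname{supp}\pi$. We have $V\le7+\ln5<9$ in the disc and $V\ge\ln\frac32$ for $|z|\le1/2$. Let $M$ be the maximum of $\varphi$ on the disc. The function $\varphi$ is continuous and subharmonic, and it vanishes on $\operatorname{supp}\pi$. The maximum principle gives $\varphi+MV/9\le M$. This proves \eqref{decay} with $2^{-\gamma}=1-\frac19\ln\frac32$.

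For $|x|\le a/2$ we apply \eqref{decay} with $4h=a/2,a/4,\dots$ as long as $4h\ge32Na/n$. There are at least $\log_2(n/(64N))$ such steps, which proves the first claim. The second claim is \eqref{decay} with $x=0$ and $4h=a$. \qed

\begin{lemma}\label{lemremez}
There is a constant $c_1\ge1$ with the following property. Let $a_l=2^{-l}a_0$, and let $n_l,N_l$, $0\le l\le L$, be positive integers with
\begin{equation}\label{sum}
\sum_{l=0}^L(64N_l/n_l)^\gamma\le\frac1{16}.
\end{equation}
Suppose that $\deg Q\le2^L$ and that, for every $l=0,\dots,L$, at most $3N_l$ of the $n_l$ cells of $[-a_l,a_l]$ are $N_l$-thin. Then $|Q(0)|\le c_1$.
\end{lemma}

{\bf Proof.} We use the notation $a_l=2^{-l}a_0$ for all integers $l$. The bound on the degree gives $\Phi(2a)\le\Phi(a)+2^L\ln2$ for all $a>0$. By Lemma \ref{lemone} we also have $\Phi(a_1)\le2^{-\gamma}\Phi(a_0)$. Together these inequalities yield
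\[
\Phi(a_l)\le C2^L(1+|l|)\qquad(l\le0).
\]
Put $\eta_l=(64N_l/n_l)^\gamma$ and $B=\max_{0\le l\le L}\Phi(a_l)/a_l$. Lemma \ref{lemone} shows that, for all real $t$,
\[
\varphi(t)\le\eta_LBa_L+\sum_{l=0}^{L-1}\eta_lBa_l\,{\bf1}_{\{|t|>a_{l+2}\}}+\sum_{l\le0}\Phi(a_l)\,{\bf1}_{\{|t|>a_{l+1}\}} .
\]
In either half-plane $\ln|Q|$ is bounded by the Poisson integral of its values on $\Rr$, as one checks for each linear factor. The same then holds for $\varphi$. The Poisson measure of $\{|t|>a\}$ at the point $z$ is at most $2|z|/a$. For $0\le j\le L$ we therefore obtain
\[
\frac{\Phi(a_j)}{a_j}\le8B\sum_{l=0}^L\eta_l+4\sum_{l\le0}\frac{\Phi(a_l)}{a_l}\le\frac B2+C\,\frac{2^L}{a_0}.
\]
Hence $B\le C2^L/a_0$, and $\varphi(0)\le Ba_L\le C$. \qed

\subsection{The information contained in exact inner products}

A single real number can encode many eigenvalues, so a counting argument does not apply to exact inner products. We hide the eigenvalues behind random eigenvectors.

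\begin{lemma}\label{lemhaar}
Let $q$ be even, $2\le q\le n$, and let $u_1,\dots,u_n$ be the first $n$ columns of a Haar distributed orthogonal matrix of order $5n$. Suppose that the numbers $(z_{j,i},u_j)$, $j\le n$, $i\le q$, are observed in a fixed order. Here $z_{j,1},\dots,z_{j,q}$ are orthonormal for each $j$, and each $z_{j,i}$ is a Borel function of the numbers observed earlier. Then the observations have a joint density bounded by $(10n)^{qn/2}$.
\end{lemma}

{\bf Proof.} First let the directions be fixed. Put $V_j=\operatorname{span}\{z_{j,1},\dots,z_{j,q}\}$ and $U_j=\operatorname{span}\{u_1,\dots,u_j\}$. Let $\Delta_j(V_l)$ be the volume spanned by $u_1,\dots,u_j$ and an orthonormal basis of $V_l$. Almost surely it is positive, and
\[
\Delta_0(V_l)=1,\qquad\Delta_j(V_l)=\Delta_{j-1}(V_l)\,\dist(u_j,V_l+U_{j-1}).
\]
Take Borel sets $B_j\subset V_j$, and let $\chi_j$ indicate that the projection of $u_j$ onto $V_j$ lies in $B_j$. We claim that
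\begin{equation}\label{step}
\mathbb E\Big[\chi_j\prod_{l>j}\dist(u_j,V_l+U_{j-1})^{-1}\,\Big|\,u_1,\dots,u_{j-1}\Big]\le\frac{(10n)^{q/2}|B_j|}{\Delta_{j-1}(V_j)} .
\end{equation}

Conditionally, $u_j$ is uniform on the unit sphere of $U_{j-1}^\perp$. Let $V'$ be the projection of $V_j$ onto this space, and write $u_j=x+\sqrt{1-\|x\|^2}\,\omega$ with $x\in V'$. The vector $\omega$ is independent of $x$ and uniform on the unit sphere of $(V_j+U_{j-1})^\perp$, a space of dimension $d=5n-j+1-q\ge3n+1$. The density of $x$ on the unit ball is
\[
\frac{\Gamma((d+q)/2)}{\pi^{q/2}\Gamma(d/2)}\,(1-\|x\|^2)^{(d-2)/2}\le(5n)^{q/2}(1-\|x\|^2)^{n/2}.
\]
Moreover, $\dist(u_j,V_l+U_{j-1})\ge\sqrt{1-\|x\|^2}\,\beta_l$, where $\beta_l$ is the length of the projection of $\omega$ onto a subspace of dimension $d-q$. The moments of the beta distribution give
\[
\mathbb E\,\beta_l^{-n}=\prod_{i=1}^{q/2}\frac{d-2i}{d-n-2i}\le2^{q/2}.
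\]
By H\"older's inequality, $\mathbb E\prod_{l>j}\beta_l^{-1}\le2^{q/2}$. Finally, $u_j$ and $x$ have the same projection onto $V_j$, and the projection $V'\to V_j$ has determinant $\Delta_{j-1}(V_j)$ in modulus. This proves \eqref{step}.

For $\Psi_j=\prod_{i\le j}\chi_i\prod_{l>j}\Delta_j(V_l)^{-1}$, estimate \eqref{step} gives $\mathbb E\Psi_j\le(10n)^{q/2}|B_j|\,\mathbb E\Psi_{j-1}$. Since $\Psi_0=1$ and $\Psi_n=\prod_j\chi_j$, the lemma holds for fixed directions.

The adaptive case follows from a general fact. Let $\pi$ be a finite measure on a Euclidean space, and let ${\cal A}$ be a family of $d$-tuples of linear functionals. Suppose that each tuple maps $\pi$ to a measure with density at most $M$. Then so does every Borel adaptive rule whose tuples all lie in ${\cal A}$.

We prove this by induction on $d$, the case $d=1$ being trivial. The first functional is fixed and has an absolutely continuous distribution. Disintegrate $\pi=\int\pi_t\,dt$ along its level sets. For each fixed continuation to a tuple in ${\cal A}$, the remaining $d-1$ functionals map $\pi_t$ to a measure with density at most $M$, for almost every $t$. This holds simultaneously for a countable dense set of continuations. The bound is preserved under weak limits, so for almost every $t$ it holds for all continuations. We apply the induction hypothesis to $\pi_t$ and integrate over $t$. \qed

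\medskip
A \emph{random block} of size $n$ and radius $a$ in a subspace $X_0\subset X$ of dimension $5n$ consists of the following independent objects: numbers $s_j$, uniform in the cells $I_1,\dots,I_n$ of $[-a,a]$; numbers $\alpha_1,\dots,\alpha_n$, uniform in $[\frac12,1]$; and a Haar distributed orthonormal system $u_1,\dots,u_n$ in $X_0$.

\begin{lemma}\label{lemloc}
Given a random block, let
\[
A=\sum_{j=1}^ns_j(\cdot,u_j)u_j+A',\qquad f_\delta=\sum_{j=1}^n\chi(s_j)\alpha_ju_j+f' .
\]
Here $\chi$ is a fixed Borel function, $A'$ is a fixed self-adjoint operator that vanishes on $X_0$, and $f'\perp X_0$ is fixed. Suppose that a deterministic method forms $m$ exact inner products, $1\le m\le n/4$, and then names sets $Z_j\subset I_j$ with $|Z_j|\le e^{-N}|I_j|$, where $N\ge m$. Whatever the number of operator applications,
\[
\mathbb P\big(s_j\in Z_j\text{ for at least $N$ indices }j\big)\le(Cn/m)^{2mn}\,e^{-N(N-m)} .
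\]
\end{lemma}

{\bf Proof.} Let $y_1,\dots,y_m$ be the inner products, and write $y_{<i}=(y_1,\dots,y_{i-1})$. We may assume that the method is defined for all real answers.

\emph{Step 1: the form of an inner product.} Each vector in the list has the form $g(A)f_\delta+\sum_dA^dz_d$, where the polynomial $g$ and the vectors $z_d$ are determined by the earlier answers. Its component in $X_0^\perp$ is therefore known. Let $z(s)$ be the projection of $\sum_ds^dz_d$ onto $X_0$. The inner product of two such vectors equals a known number plus the sum over $j$ of
\[
\big[g(s_j)\chi(s_j)\alpha_j+(z(s_j),u_j)\big]\big[\tilde g(s_j)\chi(s_j)\alpha_j+(\tilde z(s_j),u_j)\big]-(z(0),u_j)(\tilde z(0),u_j).
\]
This involves four linear functionals of each $u_j$. For each $j$ we orthonormalize their directions as they appear, adding directions by a fixed rule in case of linear dependence. The four directions added for $y_i$ depend only on $s_j$ and $y_{<i}$.

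Put $q=4m$, and let $\zeta_j\in\Rr^{q+1}$ consist of $\alpha_j$ and the $q$ coordinates of $u_j$ in these directions. Then
\begin{equation}\label{quad}
y_i=h_i(y_{<i})+\sum_{j=1}^nS_{ij}(y_{<i},s_j;\zeta_j),
\end{equation}
where $S_{ij}$ is a quadratic form in $\zeta_j$. Thus $y$ is a function of the $s_j$ and $\zeta_j$.

\emph{Step 2: independent weights.} Each $\zeta_j$ lies in the ball of radius $\sqrt2$ in $\Rr^{q+1}$, whose volume is at most $(C/q)^{q/2}$. We apply Lemma \ref{lemhaar} conditionally on all $s_j$ and $\alpha_j$. It shows that, at the cost of a factor $(Cn/q)^{qn/2}$ in the probability, we may take the $\zeta_j$ to be uniform in this ball, independent of each other and of the $s_j$.

Then $\zeta_j=\sqrt{2w_j}\,\omega_j$, where $w_j\in[0,1]$ has density at most $q$ and is independent of the unit vector $\omega_j$. At the cost of a further factor $q^n$ we take $w$ uniform in $[0,1]^n$. With $\theta_j=(s_j,\omega_j)$, equation \eqref{quad} becomes
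\[
y_i=h_i(y_{<i})+\sum_{j=1}^n\psi_{ij}w_j,\qquad\psi_{ij}=\psi_{ij}(y_{<i},\theta_j).
\]

\emph{Step 3: elimination.} We apply Gaussian elimination to the rows $\psi_i$ as they appear. Suppose that rows $\ell_1,\dots,\ell_{i-1}$ and pivots $j_1,\dots,j_{i-1}$ have been found. Subtract from $\psi_i$ the combination of these rows that annihilates its entries at the pivots. Let $j_i$ be the first position at which the remainder has maximal modulus, and obtain $\ell_i$ by dividing the remainder by that entry. If the remainder is zero, let $j_i$ be the first unused index and $\ell_i$ the corresponding unit vector. In both cases
\[
t_i:=\sum_j\ell_{ij}w_j=w_{j_i}+\sum_{j\notin\{j_1,\dots,j_i\}}\ell_{ij}w_j,\qquad|\ell_{ij}|\le1,\qquad|t_i|\le n .
\]

Fix a list ${\bf j}=(j_1,\dots,j_m)$. When this is the list of pivots, the coefficients of $\psi_i$ with respect to $\ell_1,\dots,\ell_i$ can be computed from the columns in ${\bf j}$ alone. By induction on $i$, it follows that
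\[
y=Y_{\bf j}(\theta_{j_1},\dots,\theta_{j_m},t)
\]
with a Borel function $Y_{\bf j}$.

Now fix also $\theta$. Then $\ell_i$ depends only on $t_1,\dots,t_{i-1}$. We replace $w_{j_1}$ by $t_1$, then $w_{j_2}$ by $t_2$, and so on. Each substitution translates one variable by a function of the others, so it preserves Lebesgue measure. The remaining variables lie in $[0,1]^{n-m}$. Hence, for every Borel set ${\cal T}\subset\Rr^m$, the set of $w$ with pivots ${\bf j}$ and $t\in{\cal T}$ has measure at most $|{\cal T}|$.

By Fubini's theorem, the probability of the event under the modified distribution is at most
\[
\sum_{\bf j}\int_{[-n,n]^m}\mathbb P_\theta\Big(s_j\in Z_j\big(Y_{\bf j}(\theta_{j_1},\dots,\theta_{j_m},t)\big)\text{ for at least $N-m$ indices }j\notin{\bf j}\Big)\,dt .
\]
The $s_j$ with $j\notin{\bf j}$ are independent of each other and of these sets. So the integrand is at most $2^ne^{-N(N-m)}$, and the sum is at most $(2n^2)^m2^ne^{-N(N-m)}$. Multiplying by the factors from Step 2 proves the lemma. \qed

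\section{Regularization with a limited number of inner products}\label{sec4}

\subsection{The minimal error}

We begin with the lower bound, which holds already for exact data.

\begin{theorem}\label{lower}
Let $r,\mu>0$. For every method in ${\cal K}(k,m,b)$ there are a self-adjoint $A\in\Hr$ and $x^\dag\in M_{\mu,\rho}(A)$ such that, for $f_\delta=Ax^\dag$,
\[
\|x^\dag-\hat x\|\ge c\,\rho\,(kG^r)^{-\mu}
\]
with probability at least $3/4$. With $\sqrt{b+1}$ in place of $G$, this remains true if the comparisons are replaced by $b$ arbitrary yes/no questions about the problem.
\end{theorem}

{\bf Proof.} We construct a random problem on which every deterministic method has this error with probability at least $3/4$. The theorem then follows by averaging over the seed, as in \cite{Yao}.

\emph{Step 1: the random problem.} Let $L=\lceil\log_2(k+1)\rceil$ and $n_0=\lceil C_*G\rceil$, where $C_*$ is a large constant depending only on $r$. For $0\le l\le L$ put
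\[
n_l=\lceil n_02^{l/r}\rceil,\qquad\epsilon_l=\epsilon\,(1+\min\{l,L-l\})^{-2/\gamma},\qquad N_l=\lfloor\epsilon_ln_l\rfloor .
\]
The absolute constant $\epsilon>0$ is chosen so small that \eqref{sum} holds for every $L$. For large $C_*$ we have $N_l\ge4$ and
\begin{equation}\label{Nl}
N_l\ge\tfrac12\epsilon_ln_l\ge c\,n_l2^{-l/(8r)}\ge c\,C_*G\,2^{7l/(8r)},
\end{equation}
where $c$ does not depend on $C_*$.

Let $d_{-1}=0$ and $d_l=5(n_0+\dots+n_l)$. Then $d_l\le c_2n_02^{l/r}$ with $c_2=10/(1-2^{-1/r})$. We put $a_l=2^{-l}(c_2n_0)^{-r}$, so that $a_l\le d_l^{-r}$. In the span of $\{e_j:d_{l-1}<j\le d_l\}$ we take a random block $(s_{lj},\alpha_{lj},u_{lj})$ of size $n_l$ and radius $a_l$, independently for each $l$. With $\pi_l=\frac12(L-l+1)^{-2}$ we define
\[
A=\sum_{l,j}s_{lj}(\cdot,u_{lj})u_{lj}+\sum_{j>d_L}j^{-r}(\cdot,e_j)e_j,\qquad v=\rho\sum_{l,j}\sqrt{\pi_l/n_l}\;\alpha_{lj}u_{lj},
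\]
and $x^\dag=|A|^\mu v$. The inequalities $a_l\le d_l^{-r}$ give $A\in\Hr$, and $\sum_l\pi_l\le1$ gives $\|v\|\le\rho$.

Since $A$ is self-adjoint, the error of the method is $x^\dag-\hat x=R(A)x^\dag$. The polynomial $R$ is determined by the answers and satisfies $R(0)=1$ and $\deg R\le k+1\le2^L$. Put $Q=2c_1R$. We call $s_{lj}$ a \emph{hit} if its cell is $N_l$-thin for $Q$ and $|Q(s_{lj})|\le1$. Let ${\cal B}_l$ be the event that level $l$ has at least $N_l$ hits.

\emph{Step 2: hits are rare.} We show that $\mathbb P({\cal B}_l)\le e^{-N_l^2/4}$ if $C_*$ is large. There are three cases.

Let $G=k$. A cell with a hit contains a zero of the nonzero polynomial $Q^2-1$. There are thus at most $4(k+1)$ hits on each level, and this is less than $N_l$ by \eqref{Nl}.

Let $G=\sqrt{b+1}$. Whatever questions are asked, the method can produce at most $2^b$ polynomials. For a fixed polynomial the hits are independent, and each has probability at most $e^{-N_l}$. Hence $\mathbb P({\cal B}_l)\le2^{b+n_l}e^{-N_l^2}$. By \eqref{Nl} we have $b+n_l\le N_l^2/2$.

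Let $G=m+1$. We reveal the exact values of the inner products, condition on all other blocks, and apply Lemma \ref{lemloc} with $G$ inner products. The set $Z_j$ is the part of the $j$-th cell on which $|Q|\le1$ if this cell is thin, and is empty otherwise. By \eqref{Nl} we have $G\le N_l/2$, $G\le n_l/4$ and
\[
2Gn_l\ln(Cn_l/G)\le Cn_l^2\sqrt{G/n_l}\le C\,C_*^{-1/2}n_l^2\,2^{-l/(2r)}\le N_l^2/4 .
\]
This proves the claim in the third case.

By \eqref{Nl} we can now fix $C_*$ such that $\sum_l\mathbb P({\cal B}_l)\le1/4$.

\emph{Step 3: the error.} Assume that no ${\cal B}_l$ occurs. Since $Q(0)=2c_1$, Lemma \ref{lemremez} yields a level $l$ with more than $3N_l$ thin cells. So more than $2N_l$ eigenvalues of this level satisfy $|R(s_{lj})|>1/(2c_1)$. The interval $|s|<a_lN_l/(2n_l)$ meets at most $N_l/2+2\le N_l$ cells. At least $N_l$ of these eigenvalues therefore lie outside it, and
\[
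\|R(A)x^\dag\|^2\ge\frac{\rho^2\pi_l}{16c_1^2}\,\frac{N_l}{n_l}\Big(\frac{a_lN_l}{2n_l}\Big)^{2\mu}.
\]
Here $a_l=2^{L-l}a_L$, while $\pi_l$ and $N_l/n_l$ are bounded below by constant multiples of fixed negative powers of $L-l+1$. The right-hand side is thus at least $c\rho^2a_L^{2\mu}$. Finally, $a_L\ge c/(kG^r)$. \qed

\medskip
The next theorem gives the matching methods. Part (ii) shows that randomization and auxiliary vectors can be avoided if the inner products are exact.

\begin{theorem}\label{upper}
Let $0<\mu\le\mu_0-1$, let $n,K\ge1$ be integers, and put $\sigma=(Kn^{r+1})^{-1}$. With at most $CnK$ operator applications and $2n+1$ inner products, the bound
\begin{equation}\label{errorbound}
\|x^\dag-\hat x\|\le C(\rho\sigma^\mu+\delta/\sigma)
\end{equation}
is achieved on every problem
\begin{enumerate}
\item[(i)] with probability at least $1-16^{-n}$, by a Krylov method with at most $Cn^2$ comparisons;
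\item[(ii)] by a deterministic Krylov method with exact inner products and no auxiliary vectors.
\end{enumerate}
\end{theorem}

{\bf Proof.} (i) We compute $F_n$ by Algorithm \ref{alg1} and return $x_R$ with
\begin{equation}\label{RnK}
R=R_{n,K}=F_n^\nu\,r_K(1-F_n).
\end{equation}
The degree of $R$ is at most $26n(K+\nu)$. The claim follows from \eqref{split} and Lemmas \ref{lemcomp}, \ref{lemprec} and \ref{lembits}.

(ii) We exchange the roles of $n$ and $K$. Put $t=n^{2r}\lambda$ and $F(\lambda)=(1-t)W_K(t)^2$. By Lemma \ref{lemW} and Markov's inequality, $F$ is a preconditioner of scale $h=n^{-r}/K$ on $\Sigma=[0,n^{-2r}]$. Moreover, $1-F\ge1$ to the right of $\Sigma$. Let
\[
B=I-F(AA^*),\qquad y=F(AA^*)^\nu r_n(B)f_\delta .
\]
From the inner products $(B^iy,y)$, $0\le i\le2n$, we find $D\in{\cal D}_n$ minimizing $\|D(B)y\|$. We return $x_R$ with $R=F^\nu r_n(1-F)D(1-F)$. This takes at most $CnK$ operator applications, and the residual is $f_\delta-Ax_R=D(B)y$.

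At most $n$ eigenvalues $\lambda_j$ of $AA^*$ lie outside $\Sigma$, and some element of ${\cal D}_n$ vanishes at all the corresponding points $1-F(\lambda_j)\ge1$. We compare $D$ with this element and use Lemma \ref{lemcomp}, with $n$ in place of $K$ and $h/n=\sigma$. This gives
\[
\|f_\delta-Ax_R\|\le\kappa_{\mu+1}\rho\sigma^{\mu+1}+\kappa_0\delta .
\]
On the spectral subspace of $A^*A$ belonging to $\Sigma$, the error satisfies \eqref{errorbound} by Lemma \ref{lemcomp}. On the complement it is at most $n^r(\|f_\delta-Ax_R\|+\delta)$. Since $n^r\le1/\sigma$, this also satisfies \eqref{errorbound}. \qed

\medskip
We can now prove the main result.

\begin{theorem}\label{main}
Let $r,\mu>0$. For all $0\le\delta\le\rho$, $k\ge1$, $m\ge0$ and $0\le b\le\infty$, the minimal error of the Krylov methods in ${\cal K}(k,m,b)$ on the class $\Hr$ satisfies
\[
e(k,m,b)\;\asymp\;\rho^{\frac1{\mu+1}}\delta^{\frac\mu{\mu+1}}+\rho\,\big(k\,\min\{k,\;m+1,\;\sqrt{b+1}\}^r\big)^{-\mu},
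\]
with constants depending only on $r$ and $\mu$. For $b=\infty$ the order is attained by a deterministic method.
\end{theorem}

{\bf Proof.} Put $\Lambda_*=\min\{\Lambda,kG^r\}\ge1$. The right-hand side is of order $\rho\Lambda_*^{-\mu}$.

For $\delta>0$ consider $Ae_j=\Lambda^{-1}j^{-r}e_j$, $x^\dag=\rho\Lambda^{-\mu}e_1$ and $f_\delta=0$. Every Krylov method returns $0$, so $e(k,m,b)\ge\rho\Lambda^{-\mu}$. Together with Theorem \ref{lower} this gives the lower bound.

For the upper bound we fix a semiiterative method with $\mu_0=\mu+1$, and we note that $\delta\Lambda_*\le\rho\Lambda_*^{-\mu}$. With a small constant $c_3\le1$ put
\[
n=\big\lfloor c_3\min\{G,\Lambda_*^{1/(r+1)}\}\big\rfloor .
\]
Suppose first that $n\ge1$, and take $K=\lceil c_4\Lambda_*n^{-r-1}\rceil$ with $c_4\le1$. Then $c_4\Lambda_*\le Kn^{r+1}\le2\Lambda_*$. Since $\Lambda_*\le kG^r\le k^{r+1}$, we also have
\[
nK\le n+c_4\Lambda_*n^{-r}\le\big(c_3+c_4(2/c_3)^r\big)k .
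\]
If first $c_3$ and then $c_4$ are chosen small enough, the methods of Theorem \ref{upper} respect the budgets. Their error is at most $C\rho\Lambda_*^{-\mu}$.

If $n=0$, then $\Lambda_*\le Ck$. In this case we take $R=r_K$ with $K=\lfloor c\Lambda_*\rfloor\le k/2$, where $r_0=1$. This needs no inner products. By \eqref{speed} and Markov's inequality, the error is at most $C\rho(K+1)^{-\mu}+CK\delta\le C\rho\Lambda_*^{-\mu}$. \qed

\begin{corollary}\label{cor}
Let $0<\delta\le\rho$, and fix a sufficiently large constant $C_0$. The least $k\ge1$ with $e(k,m,b)\le C_0\,\rho^{\frac1{\mu+1}}\delta^{\frac\mu{\mu+1}}$ satisfies \eqref{intro}, with constants depending only on $r$, $\mu$ and $C_0$.
\end{corollary}

{\bf Proof.} By Theorem \ref{main}, the condition $kG^r\ge\Lambda$ is sufficient, and $kG^r\ge c\Lambda$ is necessary for some $c>0$ that depends also on $C_0$. We solve these inequalities for $k$, for each of the three terms in $G$. \qed

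\subsection{Unknown smoothness and the discrepancy principle}

The parameters in the last proof depend on $\mu$ and $\rho$. Algorithm \ref{alg2} needs neither. Its control parameter $\bar n$ limits the number of inner products spent on the preconditioner.

\begin{algorithm}
\caption{Accelerated semiiterative method with the discrepancy principle}\label{alg2}
\begin{algorithmic}
\STATE given $A\in\Hr$, $f_\delta$, $\delta$; choose $\tau>\kappa_0$ and a power of two $\bar n$.
\FOR{$j=0,1,2,\dots$}
\STATE put $n_j=\min\{2^j,\bar n\}$ and $K_j=2^j/n_j$.
\STATE if $2^j\le\bar n$, compute $F_{n_j}$ by Algorithm \ref{alg1}.
\STATE compute $x_j=x_R$ for $R=R_{n_j,K_j}$ from \eqref{RnK}.
\STATE if $\|Ax_j-f_\delta\|<\tau\delta$, stop and return $x_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{adaptive}
Let $A\in\Hr$, $x^\dag\in M_{\mu,\rho}(A)$ with $0<\mu\le\mu_0-1$, and $0<\delta\le\rho$. With probability at least $14/15$, Algorithm \ref{alg2} stops at an index $J$ with
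\[
\|x^\dag-x_J\|\le C\rho^{\frac1{\mu+1}}\delta^{\frac\mu{\mu+1}},
\]
after at most $C(\Lambda^{1/(r+1)}+\Lambda\bar n^{-r})$ operator applications, $C(\bar n+\ln\Lambda)$ inner products and $C(\bar n^2+\ln\Lambda)$ comparisons. Here $C$ depends also on $\tau$.
\end{theorem}

{\bf Proof.} The events \eqref{good} hold for all computed preconditioners with probability at least $1-\sum_{n\ge1}16^{-n}=14/15$. We assume that they do. Put $\sigma_j=(K_jn_j^{r+1})^{-1}=(2^jn_j^r)^{-1}$. Then $\sigma_0=1$ and $2\le\sigma_{j-1}/\sigma_j\le2^{r+1}$. By \eqref{split} and Lemma \ref{lemcomp},
\[
\|Ax_j-f_\delta\|\le C\rho\sigma_j^{\mu+1}+\kappa_0\delta .
\]
Hence the algorithm stops. If $J\ge1$, the test failed at $J-1$, which gives $1/\sigma_J\le C\Lambda$. This also holds for $J=0$.

For the final polynomial $R$ we have $\|AR(A^*A)x^\dag\|\le(\tau+\kappa_0)\delta$. The interpolation inequality yields
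\[
\|R(A^*A)x^\dag\|\le(\kappa_0\rho)^{\frac1{\mu+1}}\big((\tau+\kappa_0)\delta\big)^{\frac\mu{\mu+1}} .
\]
The data error in \eqref{split} is at most $C\delta/\sigma_J\le C\delta\Lambda$. This proves the error bound.

Stage $j$ takes at most $C2^j$ operator applications. From $2^Jn_J^r\le C\Lambda$ we get $2^J\le C(\Lambda^{1/(r+1)}+\Lambda\bar n^{-r})$. The preconditioners need altogether at most $C\bar n$ inner products and $C\bar n^2$ comparisons. Each of the $J+1\le C(1+\ln\Lambda)$ tests adds one inner product and one comparison. \qed

\begin{remark}
For $\bar n\ge\ln\Lambda$ the logarithmic terms are absorbed. By Corollary \ref{cor}, no Krylov method with $O(\bar n)$ inner products then needs a smaller order of operator applications, even if it knows $\mu$ and $\rho$. The same holds for methods with $O(\bar n^2)$ comparisons.
\end{remark}

\section{Examples}\label{sec5}

{\bf Example 1:} Let $m\asymp k^\theta$ and $b\asymp k^\beta$ with $\theta,\beta\ge0$. By Theorem \ref{main}, the optimal order of accuracy is reached with
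\[
k\asymp\Lambda^{1/(1+r\min\{1,\theta,\beta/2\})}
\]
operator applications. Table \ref{tab} lists some cases. Its last column refers to the class ${\cal H}^2$, which contains the integral operator tested in \cite{ES}, with $\mu=\rho=1$.

\begin{table}[h]
\caption{Worst-case order of the number of operator applications.}\label{tab}
\centering
\begin{tabular}{|lcc|}\hline
available information & general case & $r=2$, $\mu=1$\\ \hline
boundedly many inner products & $\Lambda$ & $\delta^{-1/2}$\\
$\sqrt k$ exact inner products & $\Lambda^{2/(r+2)}$ & $\delta^{-1/4}$\\
$k$ inner products, $k$ bits in total & $\Lambda^{2/(r+2)}$ & $\delta^{-1/4}$\\
$k$ inner products, $k^2$ bits in total & $\Lambda^{1/(r+1)}$ & $\delta^{-1/6}$\\
any number of exact inner products & $\Lambda^{1/(r+1)}$ & $\delta^{-1/6}$\\ \hline
\end{tabular}
\end{table}

{\bf Example 2:} Suppose that vector operations are exact and that every inner product is rounded to $w$ bits. Conjugate gradients, LSQR and gradient methods with step sizes computed from inner products form boundedly many inner products per step, so $b\le Cwk$. By Theorem \ref{lower}, their worst-case error on $\Hr$ is at least
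\[
c\,\rho\,\big(w^{r/2}k^{1+r/2}\big)^{-\mu},
\]
however the coefficients are computed from the rounded values. For exact data, the rate $\rho k^{-(r+1)\mu}$ requires $mw+1\ge ck^2$. Thus, for fixed $w$, a Krylov method with this rate uses at least the same order of inner products as complete reorthogonalization.

\begin{remark}
The upper bounds count operator applications, inner products and comparisons. We do not claim that the polynomials $F_n$ can be evaluated stably in floating point arithmetic, and the search in Lemma \ref{lembits} may need much scalar work. The lower bound uses that the output is generated from $f_\delta$ by $A$ and $A^*$. It makes no assertion about methods that use auxiliary vectors or the projections $P_j$ to build the output.
\end{remark}

\end{document}
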